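# A Short Proof of the Greedy Guarantee for Monotone Weakly Submodular Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Objectives that reward both relevance and diversity are often not submodular, but weakly submodular in the sense of [BLY14]. For nonnegative monotone functions of this class and a cardinality constraint $k$, [Hau15] shows that the standard greedy algorithm is a $(\frac{1}{5.95}+o(1))$-approximation as $k\to\infty$.

We give a short proof of a stronger statement: under the same assumptions, the ratio is at least $\frac{3}{17}>\frac1{5.95}$ for every $k$. We observe that the largest marginal gain grows at most quadratically with the size of the set, and then apply the Cauchy–Schwarz inequality once.

## 1 Introduction

The greedy algorithm for monotone submodular functions has a very short analysis [NWF78]. Marginal gains never grow, so each greedy step recovers at least a $\frac1k$ fraction of the remaining gap to the optimum.

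In some applications marginal gains do grow. Suppose a newspaper selects $k$ articles for its front page, and scores a selection by its relevance plus the sum of the pairwise distances between the articles. A new article then contributes one distance for each article already chosen. If relevance is monotone submodular and the distances form a metric, the score is still *weakly submodular* [BLY14].

The main result of [Hau15], Theorem 3.14 there, is a constant-factor guarantee for the greedy algorithm on nonnegative monotone weakly submodular functions. We show that a stronger guarantee has a proof not much longer than the submodular one. It needs no recursion for the gap, no limit and no numerical evaluation.

Section 2 fixes the notation. In section 3 we review the earlier analyses and prove our result, Theorem 3.2. No proof relies on a cited result.

## 2 Preliminaries

Let $V$ be a finite set, $k$ an integer with $1\le k\le |V|$, and $f\colon\mathcal P(V)\to\mathbf R_+$ a nonnegative set function. For $S\subseteq V$ and $e\in V$ we write

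$$S+e:=S\cup\{e\},\qquad \Delta^e f(S):=f(S+e)-f(S),\qquad M(S):=\max_{e\in V}\Delta^e f(S).$$

Thus $M(S)$ is the *largest marginal gain* at $S$. Note that $\Delta^ef(S)=0$ for $e\in S$.

**2.1 Definition (Monotone)** *We call $f$ monotone if $f(S)\le f(T)$ whenever $S\subseteq T$.*

**2.2 Definition (Weakly Submodular, [BLY14])** *We call $f$ weakly submodular if all $A,B\subseteq V$ satisfy*

$$|A|f(B)+|B|f(A)\ \ge\ |A\cap B|\,f(A\cup B)+|A\cup B|\,f(A\cap B).\tag{1}$$

As in [Hau15], we do not require $f(\varnothing)=0$. Later papers call these functions *proportionally submodular*, and use "weakly submodular" for a different notion.

> **Algorithm 1: Greedy**
>
> Start with $P_0=\varnothing$. For $i=0,\dots,k-1$, pick any $e\in V\setminus P_i$ maximizing $\Delta^ef(P_i)$ and set $P_{i+1}=P_i+e$. Return $P_k$.

For monotone $f$, the gain of a greedy step is therefore $f(P_{i+1})-f(P_i)=M(P_i)\ge0$.

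## 3 Greedy Maximization of Weakly Submodular Functions

Two analyses precede ours. Both obtain a recursion for the gap to the optimum and solve it.

[BLY14] sum instances of (1) with geometric weights. This bounds the approximation ratio by an expression in $k$ whose limit they estimate by computer. [Hau15] determines the limit with Volterra's product integral, and arrives at an integral whose numerical value gives $\frac1{5.95}$.

The closest work is [SY20]. Its authors bound the local submodularity ratio of weakly submodular functions ([SY20, Example 1.3]). They then solve the gap recursion for a randomized greedy algorithm ([SY20, Theorem 2.2]), in a way that carries over to Algorithm 1. Evaluating the resulting exponential bound gives $0.197$, the best constant we know of.

Like these papers, we follow [NWF78] in adding an optimal solution to each greedy set. The resulting inequality, (3) below, is not new, since it also follows from [SY20, Example 1.3]. What we contribute is a short way to reach it and a short way to finish. In subsection 3.1 we track the single number $M(S)$, so that no submodularity ratio is needed. In subsection 3.2 the Cauchy–Schwarz inequality replaces the recursion and its evaluation.

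### 3.1 Growth of Marginal Gains

**3.1 Lemma (Quadratic Growth)** *Let $f$ be monotone and weakly submodular. Then for $\varnothing\ne S\subseteq T\subseteq V$,*

$$\frac{M(T)}{|T|^2}\le\frac{M(S)}{|S|^2}.$$

**Proof:** It suffices to treat $T=S+a$ with $a\notin S$. Put $s:=|S|$. For $e\notin T$, inequality (1) with $A=T$ and $B=S+e$ reads

$$(s+1)\bigl(f(T)+f(S+e)\bigr)\ge s f(T+e)+(s+2)f(S).$$

Subtracting $sf(T)+(s+2)f(S)$ from both sides gives

$$s\,\Delta^ef(T)\le\Delta^af(S)+(s+1)\Delta^ef(S)\le(s+2)M(S).\tag{2}$$

For $e\in T$ we have $\Delta^ef(T)=0\le M(S)$. Hence $M(T)\le(1+\frac2s)M(S)\le(1+\frac1s)^2M(S)$. ∎

### 3.2 The Approximation Ratio

**3.2 Theorem** *Let $f\colon\mathcal P(V)\to\mathbf R_+$ be monotone and weakly submodular. For every $1\le k\le|V|$, the output of Algorithm 1 satisfies*

$$f(P_k)\ge\frac3{17}\max_{|S|\le k}f(S).$$

**Proof:** For $k=1$ the algorithm is optimal, so let $k\ge2$. Let $P^*$ be an optimal solution and $R:=f(P^*)-f(P_k)\ge0$. All sums run over $1,\dots,k-1$. Put

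$$\delta_i:=f(P_{i+1})-f(P_i)=M(P_i),\qquad Q_i:=\sum_j(i+j)^2.$$

Fix $1\le i\le k-1$ and add the at most $k$ elements of $P^*\setminus P_i$ to $P_i$, one at a time. By Lemma 3.1, an element added to a set of size $i+j$ gains at most $\delta_i(i+j)^2/i^2$, where $0\le j\le k-1$. The term $j=0$ equals $\delta_i$, so

$$f(P^*)\le f(P^*\cup P_i)\le f(P_{i+1})+\frac{\delta_iQ_i}{i^2}.\tag{3}$$

Since $f(P_{i+1})\le f(P_k)$, this implies $i\sqrt R\le\sqrt{\delta_iQ_i}$. We sum over $i$ and apply the Cauchy–Schwarz inequality. With $N:=\sum_i i=\frac{k(k-1)}2$, we get

$$N^2R\le\Bigl(\sum_i\delta_i\Bigr)\Bigl(\sum_iQ_i\Bigr).$$

The first factor is $f(P_k)-f(P_1)\le f(P_k)$. As $\sum_i i^2\le\frac{2k}3N$, the second is

$$\sum_{i,j}(i+j)^2=2(k-1)\sum_i i^2+2N^2\le\frac83N^2+2N^2=\frac{14}3N^2.$$

Hence $R\le\frac{14}3f(P_k)$, that is, $f(P^*)\le\frac{17}3f(P_k)$. ∎

Since $\frac{17}3<5.95$, this proves [Hau15, Theorem 3.14] with a better constant and without the $o(1)$ term. It also gives, for that theorem, the non-asymptotic ratio asked for in [Hau15, Remark 4.4]. (The maximum in [Hau15, Theorem 3.14] is printed over all $S\subseteq V$. It has to be read over $|S|\le k$, as that paper's abstract indicates; otherwise $f(S)=|S|$ is a counterexample.)

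**3.3 Remark (Local Formulation)** Weak submodularity entered only through the first inequality in (2). This is the case $|D|=|C|+1$ of the local inequality (6) of [Hau15], so the weaker hypothesis used there suffices here too.

The same inequality is the defining condition of the *1-meta-submodular* functions of [GSS20], restricted to two elements outside $S$. Theorem 3.2 therefore holds for all nonnegative monotone functions of that class. Lemma 3.1 is a discrete relative of the polynomial growth bound for directional derivatives of one-sided smooth functions, see [GSS20, Lemma 5].

**3.4 Remark (The Constant 0.197)** The constant $\frac3{17}\approx0.176$ is smaller than that of [SY20]. If one is willing to take a limit, (3) also recovers their constant for Algorithm 1, as $k\to\infty$.

Let $r_i:=f(P^*)-f(P_i)\ge0$ and $\varphi(x):=\frac{3x^2}{3x^2+3x+1}$. We have

$$Q_i\le\int_0^k(i+t)^2\,\mathrm dt=\frac{k\,i^2}{\varphi(i/k)}.$$

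Since $\delta_i=r_i-r_{i+1}$, inequality (3) gives $r_{i+1}\bigl(1+\frac1k\varphi(\frac ik)\bigr)\le r_i$. Using $r_1\le f(P^*)$, $0\le\varphi\le1$ and $\ln(1+y)\ge y-y^2$ for $y\ge0$, we obtain

$$r_k\le f(P^*)\exp\Bigl(\frac1k-\frac1k\sum_{i=1}^{k-1}\varphi\bigl(\tfrac ik\bigr)\Bigr).$$

The Riemann sum converges to

$$I:=\int_0^1\varphi(x)\,\mathrm dx=1-\frac{\ln7}2+\frac1{\sqrt3}\arctan\frac{\sqrt3}5=0.2195\ldots$$

Thus $f(P_k)\ge(1-e^{-I}-o(1))f(P^*)$, and $1-e^{-I}>0.197$.
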